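# When Reconstruction Guarantees Attribute Transfer: Noise, Capacity and the Reference Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a model trained on pairs of images of the same object learns one viewpoint code for all objects. Szabó et al. (2017) proved that it need not do so, because every object can be given its own reference frame. They also observed that this *reference ambiguity* often fails to appear. We identify a mechanism that excludes it and find the exact limits of that mechanism.

Suppose that object identity satisfies concentration of measure, and that the viewpoint encoder sees it through Gaussian noise with signal-to-noise ratio $s$. Let the viewpoint have dimension $d$, and let its feature have $k$ coordinates of precision $\varepsilon$. We prove that a reconstruction loss $O(\varepsilon^2)$ forces the attribute transfer error to vanish with $\varepsilon$ if $k<d+2/s$, and does not force this if $k>d+2/s$. Below the threshold we determine the exact exponent of the worst-case error. The networks may be arbitrary measurable maps, and the bounds do not depend on the number of pixels. An adversarial loss on image pairs changes neither the threshold nor the exponent. Making the feature independent of the object raises the threshold to $k=\varepsilon^{-2+o(1)}$, which is again sharp.

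## 1 Introduction

A disentangled representation is useful because its parts can be recombined. We take the viewpoint feature of one image and the identity feature of another, and render the second object from the first viewpoint. Training data rarely shows the correct result of this operation. What it often provides is a *weak label*, which says that two images show the same object. An autoencoder can then be trained to reconstruct one image from its own viewpoint feature and the identity feature of the other.

Szabó et al. (2017) found two obstacles to this approach. In the *shortcut problem*, a large viewpoint feature also stores the object. In the *reference ambiguity*, the same feature value denotes different viewpoints for different objects. They proved that an ambiguous model can reproduce the data perfectly. Yet most of their trained models transferred viewpoints correctly. This leaves a basic question: when does good reconstruction, which we can measure, imply good transfer, which we cannot?

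In this paper we answer the question for objects that vary in many small ways, as expressed by concentration of measure. We first show that some such property of the data is necessary for any method. Our main result is that, for such data, noise in the encoder and a bottleneck suffice, up to the critical feature dimensionality

$$k=d+\frac2s .$$

The ratio $s$ can be any constant, so the noise may be much weaker than the variation between objects.

The threshold has a simple interpretation. To use an object-dependent frame, the encoder and the decoder must agree on at least one bit about the object, and noise makes them disagree. With $k-d$ spare coordinates, the encoder can name one of $\varepsilon^{-(k-d)}$ directions along which the object is unusually extreme. The sign in that direction is misjudged with probability about $\varepsilon^{s(k-d)}$. Such mistakes are hidden in a loss of size $\varepsilon^2$ once $s(k-d)>2$. We prove that no other strategy lowers this threshold, for any rendering engine in our class.

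We also settle the role of adversarial training in this setting. The worst-case models fool the pair discriminator of Szabó et al. perfectly. In contrast, independence between the feature and the object increases the safe number of bits exponentially.

## 2 Related work

**Autoencoders and weak labels.** Feature swapping was used by Mathieu et al. (2016), and Denton and Birodkar (2017) applied an adversary to the pose feature. Qian et al. (2019) gave a bottleneck argument for voice conversion on long sequences. Szabó et al. (2017) is the work closest to ours, and we use its data model and losses. The same ambiguity arises for latent actions in video models (Jiang et al., 2026). Lachapelle (2025) excludes it for finitely many actions at an exact optimum, by a connectedness argument that needs a continuous encoder. We treat continuous factors, discontinuous networks and nonzero loss.

**Identifiability.** Independence alone does not identify nonlinear factors (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Pairs identify the common factor (von Kügelgen et al., 2021), but this does not make the other feature meaningful (Shu et al., 2020). Guarantees for the varying factor use structured augmentations (Eastwood et al., 2023), sparse Jacobians (Yan et al., 2023), or orthogonal content and style tangent spaces (Timilsina et al., 2026). Buchholz and Schölkopf (2024) obtain approximate identifiability near local isometries. We instead assume isoperimetry, as Bubeck and Sellke (2021) do for robust interpolation, and need no sparsity, orthogonality or near-isometry.

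**Common randomness.** Agreement on a bit from correlated observations is a classical problem (Witsenhausen, 1975; Ahlswede and Csiszár, 1993). Watanabe and Oohama (2010) determined the Gaussian key rate. Our examples borrow the known device of sending the index of an extreme coordinate; see Ghazi and Jayram (2018). Lemma 2 adapts reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) to measures that are only assumed to concentrate. To our knowledge, the connection with the reference ambiguity, both thresholds and the error exponent are new.

## 3 Disentangling the varying factor

We call the varying factor $v$ the viewpoint and the common factor $c$ the object. Logarithms are natural.

**Data model.** An image is $x=f(v,c)\in\mathbb R^D$, where $v\sim p_v$ and $c\sim p_c$ are independent and $f$ is unknown. The object lies in a separable metric space $(\mathcal C,\operatorname{dist})$. For constants $K\ge1$ and $d,\lambda>0$ we assume the following.

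**(A1)** The viewpoint lies in a compact set $\mathcal V\subset[0,1]^n$, and every ball of radius $r$ has $p_v$-mass at most $Kr^d$.

**(A2)** We have $|f|\le K$ and

$$K^{-1}|v-v'|\le|f(v,c)-f(v',c)|\le K|v-v'|,\qquad |f(v,c)-f(v,c')|\le\operatorname{dist}(c,c').$$

**(A3)** Every $1$-Lipschitz $F:\mathcal C\to\mathbb R$ satisfies $E e^{\tau(F-EF)}\le e^{\lambda\tau^2/2}$ for all real $\tau$.

Assumption (A3) holds for $1$-Lipschitz images of a Gaussian vector with covariance at most $\lambda I$. It holds with $\lambda=O(1/m)$ on the unit sphere of $\mathbb R^m$ (Ledoux, 2001). A small $\lambda$ does not mean that objects look alike, since two random points of that sphere are about $\sqrt2$ apart. It means that no single Lipschitz attribute accounts for much of their variation.

Our standard viewpoint space is the *torus*, where $\theta$ is uniform on $(\mathbb R/\mathbb Z)^d$ and

$$v=\iota(\theta)=\tfrac12\,(1+\cos2\pi\theta_i,\ 1+\sin2\pi\theta_i)_{i\le d}.$$

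A *half-turn* adds $1/2$ to every angle.

**The encoder.** The viewpoint feature is

$$u=N_v(x)=Q\big(H(x)+\sigma z\big),\qquad z\sim\mathcal N(0,I). \tag{1}$$

Here $H$ is a $1$-Lipschitz map into a Euclidean space of any dimension. The map $Q$ is measurable, possibly randomized, and takes at most $M$ values. Taking $H$ to be the identity gives an arbitrary network applied to a noisy image. Other choices place the noise in a hidden layer. A feature in $[0,1]^k$ stored with precision $\varepsilon$ has $M=O(\varepsilon^{-k})$. We set

$$s=\lambda/\sigma^2 .$$

The object encoder $N_c$ is unrestricted.

**The decoder.** The decoder is any measurable, possibly randomized, map into the ball of radius $K$. From independent factors we form $x_1=f(v_1,c_1)$, $x_2=f(v_2,c_1)$ and $x_3=f(v_3,c_3)$. The *autoencoder loss* and the *transfer error* are

$$\mathcal L_{AE}=E\big|\mathrm{Dec}(N_v(x_1),N_c(x_2))-x_1\big|^2,$$

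$$\mathcal L_{T}=E\big|\mathrm{Dec}(N_v(x_1),N_c(x_3))-f(v_1,c_3)\big|^2 .$$

The first can be estimated from held-out pairs. The second involves an image that is never observed. Unless stated otherwise, $C$ denotes a constant depending only on $K,n,d,k$.

### 3.1 The size of the reference ambiguity

We begin by asking how much the noiseless pairs leave undetermined, independently of any training method.

**Definition 1.** The *transfer map* of an injective engine $f$ sends $(f(v_1,c_1),f(v_3,c_3))$ to $f(v_1,c_3)$. The *spread* $\lambda_*$ of $p_c$ is the supremum of $\operatorname{Var}F$ over $1$-Lipschitz functions $F$ (Alon et al., 1998).

**Proposition 1.** *Let $\mathcal C$ be compact with diameter at most $K$, let $p_v,p_c$ have full support, and let $f$ be $K$-bi-Lipschitz on $\mathcal V\times\mathcal C$.*

*(a) If a $K$-bi-Lipschitz engine $f'$ gives the same distribution of pairs, the two transfer maps differ by at most $2nK^6\lambda_*$ in mean square.*

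*(b) On the torus, some $C$-bi-Lipschitz engine $f'$ gives the same distribution of pairs, while the transfer maps differ by at least $\lambda_*/K^4$ in mean square.*

*Proof.* (a) The supports of the pair distributions coincide. Hence the $K^2$-Lipschitz map $f^{-1}\circ f'$ has the form $(v,c)\mapsto(T(v,c),S(c))$. On the input $(f'(v_1,c_1),f'(v_3,c_3))$, the two transfer maps return

$$f(T(v_1,c_1),S(c_3))\quad\text{and}\quad f(T(v_1,c_3),S(c_3)).$$

Each coordinate of $T(v_1,\cdot)$ has variance at most $K^4\lambda_*$, which gives the bound.

(b) Choose a $1$-Lipschitz $F$ with variance at least $\lambda_*/2$. Define $f'$ by adding $F(c)/2K$ to the first angle before applying $f$. This preserves the pair distribution. Since $\sin\pi t\ge2t$ on $[0,1/2]$, the transfer maps differ by at least $|F(c_1)-F(c_3)|/K^2$. ∎

Thus, on the torus, pairs determine transfer approximately if and only if the spread is small. Under (A3) we have $\lambda_*\le\lambda$.

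As an example, let $c$ be uniform on the unit sphere of $\mathbb R^m$ and let

$$f=(c,\ c\cos2\pi\theta,\ c\sin2\pi\theta)/\sqrt2 .$$

The mean image is zero at every viewpoint, yet the ambiguity in Proposition 1 has size only $\Theta(1/m)$. An unrestricted network can still apply a half-turn to all objects in one hemisphere, and so be completely ambiguous with zero loss. However, most objects lie within $O(m^{-1/2})$ of the equator, so this solution is sensitive to noise. We next determine when noise excludes all ambiguous solutions.

### 3.2 Model training

We first fix notation for the proofs. Condition on the viewpoint of the image given to $N_c$, and on the randomness of $N_c$ and the decoder. The output is then a function $\hat x_u(c)$ of the feature and the object. Our bounds are affine in the losses, so this conditioning can be removed by averaging.

Choose measurably a viewpoint $\hat v_u(c)$ that minimizes $\Delta_u(v,c)=|\hat x_u(c)-f(v,c)|$, and let $r_u(c)\le 2K$ be the minimum. By (A2),

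$$r\le\Delta,\qquad |v-\hat v|\le2K\Delta,\qquad \Delta\le r+K|v-\hat v|. \tag{2}$$

Let $g_u(v,c)$ be the probability that $N_v(f(v,c))=u$. We discard symbols that never occur. For a nonnegative cost $\phi_u(v,c)$ define

$$\mathsf A(\phi)=\sum_u\int E_c[g_u\phi_u]\,dp_v,\qquad \mathsf T(\phi)=\sum_u\int E_c[g_u]\,E_c[\phi_u]\,dp_v .$$

Then $\mathcal L_{AE}=\mathsf A(\Delta^2)$ and $\mathcal L_T=\mathsf T(\Delta^2)$. An independent object cannot help to estimate $v$, so the readout $R_v(u)=E[v\mid u]$ satisfies

$$E|R_v(u)-v|^2\le\mathsf T(|v-\hat v|^2)\le4K^2\mathcal L_T. \tag{3}$$

A small transfer error therefore also gives a single viewpoint readout for all objects.

**Noise.** We need two lemmas. The first is a standard estimate for Gaussian smoothing (cf. Hamilton, 1993).

**Lemma 1.** *The function $F_u(v,c)=\sqrt{2\log(1/g_u(v,c))}$ is $(1/\sigma)$-Lipschitz in $c$.*

*Proof.* Let $\Psi(y)=P(Q(y+\sigma z)=u)$. Either $\Psi\equiv1$, or $\Psi$ is smooth with values in $(0,1)$ and $\sigma\nabla\log\Psi=E[z\mid u]$. For a unit vector $e$, Jensen's inequality gives

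$$\exp\big(\tau\langle e,E[z\mid u]\rangle\big)\le e^{\tau^2/2}/\Psi .$$

Optimizing over $e$ and $\tau$ yields

$$|E[z\mid u]|^2\le2\log(1/\Psi). \tag{4}$$

So $\sqrt{2\log(1/\Psi)}$ has gradient of norm at most $1/\sigma$. Compose it with the $1$-Lipschitz map $c\mapsto H(f(v,c))$. ∎

The second lemma limits how well a symbol can avoid the objects on which it is decoded badly.

**Lemma 2.** *Assume (A3). Let $F\ge0$ be $(1/\sigma)$-Lipschitz on $\mathcal C$, let $g=e^{-F^2/2}$, and let $h:\mathcal C\to[0,1]$ be measurable. Put $p=Eg$, $t=Eh$ and $q=E[gh]$. If $t>0$, then*

$$\sqrt{\log(p/q)}\le\sqrt{s\log(1/p)}+\sqrt{1+s}\,\Big(\sqrt{\log(1/t)}+1\Big).$$

*Proof.* Write $a=\log(1/p)$, $b=\log(1/t)$, $\mu=EF$ and $X=F-\mu$. By (A3), $Ee^{\tau X}\le e^{s\tau^2/2}$. Since $-F^2/2\le\tau^2/2-\tau F$,

$$p\le\exp\big((1+s)\tau^2/2-\tau\mu\big).$$

The choice $\tau=\mu/(1+s)$ gives $\mu\le\sqrt{2(1+s)a}$.

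Averaging the bound on $Ee^{\tau X}$ over $\tau\sim\mathcal N(0,\eta/s)$ gives $Ee^{\eta X^2/2s}\le(1-\eta)^{-1/2}$ for $0<\eta<1$. Let $E_h$ denote expectation under $h\,dp_c/t$, and put $y=(E_hX^2/s)^{1/2}$. By Jensen's inequality and $h\le1$,

$$\eta y^2/2\le b-\tfrac12\log(1-\eta).$$

If $y>1$, take $\eta=1-y^{-2}$ and use $\log y\le y-1$ to get $(y-1)^2\le2b$. Hence $y\le\sqrt2\,\kappa$ in all cases, where $\kappa=\sqrt b+1$. The inequalities of Jensen and Minkowski now give

$$\log\frac1q\le b+\tfrac12E_hF^2\le\kappa^2+\Big(\sqrt{(1+s)a}+\sqrt s\,\kappa\Big)^2=a+\Big(\sqrt{sa}+\sqrt{1+s}\,\kappa\Big)^2 .$$

Subtract $a$ and take square roots. ∎

**Autoencoder loss.** For $k\ge d$ and $0\le w\le1$, define

$$\alpha(w)=\frac{k-d+(d+2)w}{2},\qquad \beta(w)=\frac{\big(\sqrt{1-w}-\sqrt{s\alpha(w)}\big)_+^2}{1+s},$$

$$\gamma=\min_{0\le w\le1}\big(w+\beta(w)\big). \tag{5}$$

Since $\beta$ vanishes near $w=1$, we have $\gamma<1$. Also, $\gamma=0$ exactly when $\beta(0)=0$. Therefore

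$$\gamma>0\quad\Longleftrightarrow\quad k<d+2/s .$$

**Theorem 1.** *Assume (A1)–(A3). Let $0<\varepsilon\le1/2$ and $\ell=\log(1/\varepsilon^2)$. Every model with $M\le K\varepsilon^{-k}$ satisfies*

$$\mathcal L_T\le C\,e^{2\sqrt\ell}\,\varepsilon^{2\gamma}\Big(\ell+\frac{\mathcal L_{AE}}{\varepsilon^2}\Big).$$

*In particular, $\mathcal L_{AE}\le\varepsilon^{2-o(1)}$ implies $\mathcal L_T\le\varepsilon^{2\gamma-o(1)}$.*

The main difficulty is to subtract the $d$ coordinates spent on the viewpoint, since an arbitrary code does not say which part of it is spare. We do this by sorting the viewpoints separately for each symbol and each object.

*Proof.* *Step 1: product costs.* By (2), it suffices to bound $\mathsf T(r^2)$ and $\mathsf T(|v-\hat v|^2)$. Both costs are positive mixtures, of total weight at most $C$, of costs of the form

$$\phi_u(v,c)=\mathbf 1_\Omega(v)\,h_u(c),\qquad \Omega\subset\mathcal V,\quad 0\le h_u\le1 .$$

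For $r^2$, take $\Omega=\mathcal V$ and $h_u=r_u^2/4K^2$. For $|v-\hat v|^2$, use the identity

$$(v_i-\hat v_i)_+^2=2\iint_{0<a<b<1}\mathbf 1[v_i\ge b]\,\mathbf 1[\hat v_i\le a]\,da\,db$$

and its mirror image in each coordinate. By (2), $\mathsf A(r^2)+\mathsf A(|v-\hat v|^2)\le C\mathcal L_{AE}$. Since $\mathsf A$ and $\mathsf T$ are linear, it is enough to prove for each product cost that

$$\mathsf T(\phi)\le Ce^{2\sqrt\ell}\varepsilon^{2\gamma}\Big(\ell+\frac{\mathsf A(\phi)+\mathcal L_{AE}}{\varepsilon^2}\Big). \tag{6}$$

*Step 2: sorting.* For $0<\xi<p_v(\Omega)$, let

$$F_u^*(\xi,c)=\inf\big\{y:\ p_v\{v\in\Omega:F_u(v,c)\le y\}\ge\xi\big\},\qquad g_u^*=e^{-(F_u^*)^2/2}.$$

Thus $g_u^*(\cdot,c)$ is the decreasing rearrangement of $g_u(\cdot,c)$ on $\Omega$. Quantiles of two functions differ by at most their uniform distance. By Lemma 1, $F_u^*(\xi,\cdot)$ is therefore still $(1/\sigma)$-Lipschitz.

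For each pair $(u,\xi)$, put $p=E_c\,g_u^*$, $t=E_c\,h_u$ and $q=E_c[g_u^*h_u]$. Rearrangement preserves integrals over $\Omega$, so

$$\mathsf T(\phi)=\sum_u\int pt\,d\xi,\qquad \mathsf A(\phi)=\sum_u\int q\,d\xi,\qquad \sum_u\int p\,d\xi\le1. \tag{7}$$

By (A1), any set of $p_v$-mass at least $\xi$ fails to fit in a ball of radius less than $(\xi/K)^{1/d}$. Hence every measurable $S\subset\mathcal V$ satisfies

$$\int_S|v-\hat v_u(c)|^2dp_v\ge\int_0^{p_v(S)}(\xi/K)^{2/d}d\xi .$$

Apply this to the level sets $S=\{v\in\Omega:g_u(v,c)>y\}$. Integrate over $y$ and $c$, and sum over $u$. We obtain

$$\sum_u\int p\,\xi^{2/d}d\xi\le K^{2/d}\,\mathsf A(|v-\hat v|^2)\le C\mathcal L_{AE}. \tag{8}$$

*Step 3: a pointwise bound.* Fix $(u,\xi)$ and set

$$Z=p+\frac{q+p\,\xi^{2/d}}{\varepsilon^2}+\frac{\varepsilon^k}{\xi}.$$

We claim that

$$pt\le e^{2\sqrt\ell}\varepsilon^{2\gamma}Z. \tag{9}$$

Define $w\ge0$ by $p=\varepsilon^{2w}Z$. The claim is immediate if $t=0$ or $w\ge1$. Otherwise, the definition of $Z$ gives, in turn,

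$$q/p\le\varepsilon^{2(1-w)},\qquad \xi\le\varepsilon^{d(1-w)},\qquad p\ge\varepsilon^{2w+k}/\xi\ge\varepsilon^{2\alpha(w)} .$$

Lemma 2, applied to $F_u^*(\xi,\cdot)$, yields $\sqrt{\log(1/t)}\ge(\sqrt{\beta(w)\ell}-1)_+$. As $\beta(w)\le1$, it follows that $\log(1/t)\ge\beta(w)\ell-2\sqrt\ell$. Thus $pt\le e^{2\sqrt\ell}\varepsilon^{2(w+\beta(w))}Z$, which proves (9).

The range $\xi<\varepsilon^{k+2}$ contributes at most $M\varepsilon^{k+2}\le K\varepsilon^2$ to $\mathsf T(\phi)$. On the remaining range,

$$\sum_u\int\frac{\varepsilon^k}{\xi}\,d\xi\le\frac{K(k+2)\ell}{2}.$$

The other terms of $Z$ are controlled by (7) and (8). Summing and integrating (9) proves (6). ∎

With a suitable noise level, the autoencoder loss alone nearly attains the limit set by Proposition 1.

**Corollary 1.** *Assume also that $\mathcal V$ is a fixed compact $d$-dimensional submanifold and that $f$ is $K$-bi-Lipschitz. Fix $k\ge d$, let $\lambda\to0$, and choose $\varepsilon^2=\sigma^2=\lambda\log(1/\lambda)$. Models with $M=O(\varepsilon^{-k})$ and $\mathcal L_{AE}=O(\varepsilon^2)$ exist, and all of them satisfy $\mathcal L_T\le\lambda^{1-o(1)}$.*

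*Proof.* By Kirszbraun's theorem, the map $f(v,c)\mapsto v/K$ has a $1$-Lipschitz extension $H$ to $\mathbb R^D$. Let $Q(y)$ be the point nearest to $Ky$ in an $\varepsilon$-net of $\mathcal V$ of size $O(\varepsilon^{-d})$. Then $|u-v|\le\varepsilon+2K\sigma|z|$ with $z\in\mathbb R^n$, so the decoder $f(u,c)$ has loss $O(\varepsilon^2)$. For the second claim, (5) gives $\gamma\ge1-s-\sqrt{2s(k+2)}$, and $s\to0$. Apply Theorem 1, whose constant does not depend on $s$. ∎

When $\lambda_*$ is comparable to $\lambda$, as on the sphere, Proposition 1(b) shows that no method can guarantee an error $o(\lambda)$.

**Adversarial loss.** The discriminator of Szabó et al. compares real pairs $(x_1,x_2)$ with generated pairs $(x_1,\mathrm{Dec}(N_v(x_3),N_c(x_1)))$. Section 4 shows that it does not improve Theorem 1. One can instead use an adversary to make $u$ independent of $c$. We measure the success of this by the mutual information $I(u;c)$.

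In place of (A3) we use the Poincaré inequality

$$\operatorname{Var}F\le\lambda\,E|\nabla F|^2\quad\text{for all bounded Lipschitz }F, \tag{A3′}$$

where $|\nabla F|(c)=\limsup_{c'\to c}|F(c')-F(c)|/\operatorname{dist}(c,c')$. It holds in both examples given after (A3).

**Theorem 2.** *Assume (A1), (A2) and (A3′). If $\mathcal L_{AE}+I(u;c)\le\delta$ with $0<\delta<1$, then*

$$\mathcal L_T\le C\big(1+s\log(2M/\delta)\big)\,\delta,$$

*where $C$ depends only on $K$ and $n$.*

*Proof.* Put $I=I(u;c)$ and $\eta=\mathcal L_{AE}+I$. We prove the bound with $\eta+\delta$ as its last factor. This version is affine in the loss, so it can be averaged over our conditioning.

Let $P_u(c)=\int g_u\,dp_v$ and $p_u=EP_u$. Let $\mathcal B_u$ be the set where $P_u/p_u\notin(1/2,2)$. Outside $(1/2,2)$ we have $y\log y-y+1\ge(1+y)/10$, so

$$\sum_uE\big[(p_u+P_u)\mathbf 1_{\mathcal B_u}\big]\le10I .$$

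Let $c'$ be an independent object. For functions $0\le h_u\le C$, it follows that

$$Eh_u(c')\le2Eh_u(c)+CI,\qquad Eh_u(c)\le2Eh_u(c')+CI, \tag{10}$$

where the expectations also average over $u$. In particular, $\mathsf T(r^2)\le C\eta$.

Define the Lipschitz function and its mean

$$\mu_u(c)=\frac{\int v\,g_u(v,c)\,dp_v}{\max(P_u(c),\,p_u/2)}\in[0,1]^n,\qquad \bar\mu_u=\int\mu_u\,dp_c .$$

Outside $\mathcal B_u$ we have $\mu_u(c)=E[v\mid u,c]$. By (2), $E|v-\mu_u(c)|^2\le C\eta$, and hence $E|\mu_u(c)-\hat v_u(c)|^2\le C\eta$. Apply the triangle inequality along $v,\ \mu_u(c),\ \bar\mu_u,\ \mu_u(c'),\ \hat v_u(c')$ and use (10). This gives

$$\mathsf T(|v-\hat v|^2)\le C\eta+C\sum_up_u\operatorname{Var}\mu_u, \tag{11}$$

where variances of vectors are summed over coordinates.

It remains to bound the slope of $\mu_u$. We drop the index $u$. Lemma 1 gives $|\nabla g|\le gF/\sigma$, and concavity gives $\int gF^2dp_v\le2P\log(1/P)$. When $P(c)$ and $P(c')$ are at least $p/2$,

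$$\mu(c')-\mu(c)=\frac1{P(c')}\int(v-\mu(c))\big(g(v,c')-g(v,c)\big)\,dp_v .$$

The functions $g(v,\cdot)$ are uniformly Lipschitz, so Fatou's lemma and Cauchy–Schwarz give

$$|\nabla\mu|^2\le2\sigma^{-2}\log(2/p)\operatorname{Var}(v\mid u,c)\qquad\text{where }P>p/2 .$$

Where $P<p/2$, we have

$$|\nabla\mu|\le\frac{2\sqrt n}{p\sigma}\,P\sqrt{2\log(1/P)}\le\frac1\sigma\sqrt{2n\log(2/p)},$$

because $y\sqrt{\log(1/y)}$ increases on $(0,1/2]$. Where $P=p/2$, approaching from either side shows that this second, larger bound also holds. By (A3′),

$$p_u\operatorname{Var}\mu_u\le Cs\log(2/p_u)\,E\big[P_u\operatorname{Var}(v\mid u,c)+p_u\mathbf 1_{\mathcal B_u}\big].$$

The symbols with $p_u\ge\delta/M$ therefore contribute at most $Cs\log(2M/\delta)\eta$ to (11). The others contribute at most $C\delta$. The last inequality in (2) finishes the proof. ∎

### 3.3 Implementation

Theorem 1 also covers several variants of the training procedure.

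**Real-valued features.** Suppose that $Q$ takes values in $[0,1]^k$ and the decoder is $K$-Lipschitz in this argument. Rounding to precision $\varepsilon$ changes $\sqrt{\mathcal L_{AE}}$ and $\sqrt{\mathcal L_T}$ by $O(\varepsilon)$. Hence the theorem holds without an explicit quantizer.

**Sensor noise.** The noise may come from the camera, in which case $H$ is the identity and the training target is also noisy. Let $\mathcal L'=E|\mathrm{Dec}-x_1-\sigma z|^2-D\sigma^2$. By (4) and Cauchy–Schwarz,

$$E\langle z,\mathrm{Dec}-x_1\rangle\le\sqrt{2\mathcal L_{AE}\log M},\qquad\text{so}\qquad\mathcal L_{AE}\le2\mathcal L'+8\sigma^2\log M .$$

For $\sigma\le\varepsilon$, the theorem thus holds with $\max(\mathcal L',0)$ in place of $\mathcal L_{AE}$.

**Dependence and categories.** If the training distribution of $(v_1,v_2,c_1)$ is at least $1/K$ times the product distribution, then $\mathcal L_{AE}$ is at most $K$ times the training loss. If the objects form several categories that each satisfy (A3), the theorem bounds the transfer error within categories. Well-separated categories can still have different frames.

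## 4 Examples

We now show that both theorems are sharp. Throughout, $s>0$ is fixed, $\varepsilon\to0$, the viewpoints lie on the torus, and $H$ is the identity.

In each example the first $2d$ pixels equal $v$. The encoder projects their noisy values onto the torus to obtain angles $\tilde\theta$. These are uniform and independent of the other noisy pixels. The error $\tilde\theta-\theta$ is independent of $\theta$, and $E|\iota(\tilde\theta)-v|^2\le8d\sigma^2$. An *$N$-cell* is one of the $N^d$ equal cubes of angles. The decoder reads $c$ from its second input and renders that object at a viewpoint it chooses.

**Gaussian objects.** Let $0<\sigma\le\varepsilon$, $\lambda=s\sigma^2$ and $m=\lfloor1/\lambda\rfloor$. Let $c$ be the projection of $\sqrt\lambda\,G$ onto the ball of radius $2$, where $G\sim\mathcal N(0,I_m)$. Take $f(v,c)=(v,c)$. Then (A1)–(A3) hold, with $K$ depending only on $d$.

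**Theorem 3.** *Fix an integer $d\ge1$ and a real $k\ge d$. For this data there are models with $M\le C\varepsilon^{-k}$ and $\mathcal L_{AE}\le C\varepsilon^2$ that have the following properties.*

*(a) One has $\mathcal L_T\ge\varepsilon^{2\gamma+o(1)}$.*

*(b) If $k>d+2/s$, another adds an erroneous half-turn to half of all transfers, and every readout $R$ has $E|R(u)-v|^2\ge d/4$.*

*In both models, generated pairs have exactly the distribution of real pairs, so the adversarial loss of Szabó et al. is at its global optimum.*

*Proof.* By Gaussian concentration, the projection changes $\sqrt\lambda\,G$ with probability at most $e^{-1/(2\lambda)}$. This is smaller than every power of $\varepsilon$, so we ignore that event when estimating losses. The decoder then knows $G$. The encoder knows the normalized noisy pixels $Y\sim\mathcal N(0,I_m)$, and

$$G=\frac{\sqrt s\,Y+\zeta}{\sqrt{1+s}},$$

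where $\zeta$ is standard Gaussian and independent of $Y$. For fixed $a\ge0$, a standard Gaussian exceeds $\sqrt{2a\ell}$ with a probability that is at most $\varepsilon^{2a}$ and equals $\varepsilon^{2a+o(1)}$.

Put $B=\lceil k\rceil$. We use $B$ disjoint blocks of $J\le1/\varepsilon$ coordinates, which fit in $\mathbb R^m$ for small $\varepsilon$.

(a) Let $w<1$ attain the minimum in (5). Write $\alpha=\alpha(w)$ and $\beta=\beta(w)$, and take $J=\lfloor\varepsilon^{-2(\alpha-w)/B}\rfloor$. Call the input *special* if every block $b$ contains an index $j_b$ with $Y_{j_b}\ge\sqrt{2\alpha\ell/B}$. The expected number of such indices in one block is at most $\varepsilon^{2w/B}\le1$ and equals $\varepsilon^{2w/B+o(1)}$. Hence an input is special with a probability that is at most $\varepsilon^{2w}$ and equals $\varepsilon^{2w+o(1)}$.

On an ordinary input, the encoder sends the $\lceil1/\varepsilon\rceil$-cell of $\tilde\theta$. On a special input, it sends $j_1,\dots,j_B$ and the $\lceil\varepsilon^{w-1}\rceil$-cell. Since $2(\alpha-w)+d(1-w)=k$, this uses at most $C\varepsilon^{-k}$ symbols. The decoder draws a uniform point of the cell. For a special symbol, it adds a half-turn if

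$$S=B^{-1/2}\sum_bG_{j_b}<-\sqrt{2\beta\ell}.$$

In reconstruction, $\sqrt{1+s}\,S\ge\sqrt{2s\alpha\ell}+\zeta'$, where $\zeta'$ is standard Gaussian given $Y$. By the definition of $\beta$,

$$\sqrt{s\alpha}+\sqrt{(1+s)\beta}\ge\sqrt{1-w}.$$

So a special input receives a half-turn with probability at most $\varepsilon^{2(1-w)}$. Its squared rounding error is also $O(\varepsilon^{2(1-w)})$. Thus $\mathcal L_{AE}\le C\varepsilon^2$.

In transfer, $S$ is computed from an independent object and is standard Gaussian. A half-turn then occurs with overall probability $\varepsilon^{2w+2\beta+o(1)}$. It moves the image by $\sqrt d$, while the rounding and angle errors tend to zero. This proves (a).

(b) Take $J=\lfloor\varepsilon^{-(k-d)/B}\rfloor$, and let $j_b$ maximize $|Y_j|$ in block $b$. The expected number of coordinates in a block with $|Y_j|\ge\sqrt{2\ell/(sB)}$ is

$$\varepsilon^{-(k-d-2/s)/B+o(1)} .$$

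So all $B$ maxima reach this level, except with a probability smaller than every power of $\varepsilon$.

Put $\kappa=\operatorname{sign}Y_{j_1}$ and $e_b=\kappa\operatorname{sign}Y_{j_b}$. The encoder adds a half-turn to $\tilde\theta$ if $\kappa=-1$. It sends the $\lceil1/\varepsilon\rceil$-cell of the result and all pairs $(j_b,e_b)$, using at most $C\varepsilon^{-k}$ symbols. The decoder draws a uniform point of the cell and adds a half-turn if $S=B^{-1/2}\sum_be_bG_{j_b}$ is negative.

In reconstruction, $\sqrt{1+s}\,\kappa S\ge\sqrt{2\ell}+\zeta'$ when all maxima reach the stated level. The decoder then recovers $\kappa$ except with probability at most $\varepsilon^2$, so $\mathcal L_{AE}\le C\varepsilon^2$. In transfer, the sign of $S$ is an independent fair coin.

Now negate $Y$ and add a half-turn to both $\theta$ and $\tilde\theta$. This preserves their joint distribution and leaves $u$ unchanged. Given $u$, a viewpoint and its half-turn are therefore equally likely. They are $\sqrt d$ apart, which gives the readout bound.

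Finally, consider a generated pair in either model. Given $x_1$ and the vector $Y$ of $x_3$, the transmitted cell is uniform. The decoded angles are then uniform, with or without the half-turn. So the generated image shows $c_1$ from an independent uniform viewpoint, exactly as $x_2$ does. ∎

**Independent features.** With $\delta=O(\varepsilon^2)$, Theorem 2 excludes the ambiguity whenever $s\log M=o(\varepsilon^{-2})$. This is optimal up to logarithms.

**Theorem 4.** *For $d=1$ there are data satisfying (A1), (A2) and (A3′) with an absolute constant $K$, and a model with ratio $s$, such that*

$$\mathcal L_{AE}\le C\varepsilon^2,\qquad s\log M\le C\varepsilon^{-2}\log^2(1/\varepsilon),\qquad I(u;c)=I(u;v)=0 .$$

*By (3), its transfer error is bounded away from zero.*

*Proof.* Let $N=\lceil1/\varepsilon\rceil$, and let $c_1,\dots,c_m$ now denote independent uniform angles, with $m$ chosen below. Put $\lambda=1/m$ and $\sigma^2=\lambda/s$. Give $\mathcal C$ the metric of a product of circles of radius $\sqrt\lambda$. Then (A3′) follows by Fourier expansion. With the unit vectors $\psi(t)=N^{-1/2}(e^{2\pi iht})_{h=1}^N\in\mathbb R^{2N}$, define

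$$f(v,c)=\Big(v,\ \tfrac{\sqrt\lambda}{N}\psi(c_1),\ \dots,\ \tfrac{\sqrt\lambda}{N}\psi(c_m)\Big).$$

Since $|\psi'|\le2\pi N$, (A2) holds.

Put $\rho=\sqrt s/N$ and $y_0=\rho+12(\log N)/\rho$. The encoder draws independent uniform angles $\tau_j$. It *accepts* $j$ if the $j$th noisy block has inner product at least $\sigma y_0$ with $\psi(\tau_j)$. Given $c_j$ and $\tau_j$, this has probability

$$\bar\Phi\big(y_0-\rho\,\chi(c_j-\tau_j)\big),\qquad \chi(t)=\frac1N\sum_{h=1}^N\cos2\pi ht,$$

where $\bar\Phi$ is the standard Gaussian tail. This depends only on the difference of two uniform angles. Acceptance is therefore independent of $c_j$, and also independent of $\tau_j$.

We have $\chi(t)\le1/2$ for $1/N\le|t|\le1/2$, and $\chi(t)\ge3/4$ for $|t|\le1/(10N)$. The inequality $\bar\Phi(a+b)\le e^{-ab}\bar\Phi(a)$ for $a,b\ge0$ shows that acceptance is at least $N^3$ times less likely in the first range than in the second. Given acceptance, the circular distance between $c_j$ and $\tau_j$ thus exceeds $1/N$ with probability at most $5/N^2$.

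The acceptance probability $p_0$ lies between $\bar\Phi(y_0+\rho)$ and $\bar\Phi(y_0-\rho)$. Choose $m=\lceil2(\log N)/p_0\rceil$. For large $N$ we have $s\log m\le CN^2\log^2N$ and $\sigma\le\varepsilon$. Some index is accepted except with probability at most $N^{-2}$.

The encoder sends the first accepted index $j$ and the $N$-cell of $\tilde\theta+\tau_j$, or a failure symbol if there is none. The decoder subtracts $c_j$ from a point of the cell. Thus $M\le mN+1$ and $\mathcal L_{AE}\le C\varepsilon^2$.

The index is independent of $c$, and $\tilde\theta$ makes the cell uniform given $(j,c)$. Hence $I(u;c)=0$. The index is also independent of $v$, and $\tau_j$ makes the cell uniform given $(j,v)$. Hence $I(u;v)=0$. ∎

## 5 Conclusions

We have shown that reconstruction can certify attribute transfer for arbitrary networks. For concentrated objects and a noisy encoder, the worst transfer error among models with loss $O(\varepsilon^2)$ is $\varepsilon^{2\gamma+o(1)}$, and $\gamma$ is positive exactly when $k<d+2/s$. This links the two challenges of Szabó et al., because the reference ambiguity then needs the spare capacity that a shortcut would use. A discriminator on image pairs does not move the threshold. Independence of the feature moves it to $k=\varepsilon^{-2+o(1)}$.

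The guarantees concern population losses and are informative when $\lambda$ is small. They do not show that gradient descent reaches a small loss, and we have not measured $\lambda$ on image datasets. When the common factor consists of a few well-separated classes, as in MNIST, the spread is large and correct transfer needs a different explanation.

## References

R. Ahlswede and I. Csiszár. Common randomness in information theory and cryptography I: Secret sharing. *IEEE Trans. Inf. Theory*, 1993.

N. Alon, R. Boppana and J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.*, 1998.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

E. Denton and V. Birodkar. Unsupervised learning of disentangled representations from video. *NeurIPS*, 2017.

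C. Eastwood et al. Self-supervised disentanglement by leveraging structure in data augmentations. Preprint, 2023.

B. Ghazi and T. S. Jayram. Resource-efficient common randomness and secret-key schemes. *SODA*, 2018.

R. Hamilton. A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.*, 1993.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 1999.

Y. Jiang, Y. Gu, I. W. Tsang and M. Z. Shou. Olaf-World: Orienting latent actions for video world modeling. arXiv:2602.10104, 2026.

S. Lachapelle. On the identifiability of latent action policies. arXiv:2510.01337, 2025.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

M. Mathieu et al. Disentangling factors of variation in deep representations using adversarial training. *NeurIPS*, 2016.

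E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.

K. Qian, Y. Zhang, S. Chang, X. Yang and M. Hasegawa-Johnson. AutoVC: Zero-shot voice style transfer with only autoencoder loss. *ICML*, 2019.

R. Shu, Y. Chen, A. Kumar, S. Ermon and B. Poole. Weakly supervised disentanglement with guarantees. *ICLR*, 2020.

A. Szabó, Q. Hu, T. Portenier, M. Zwicker and P. Favaro. Challenges in disentangling independent factors of variation. arXiv:1711.02245, 2017.

S. Timilsina, H.-S. Nguyen, S. Shrestha and X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

S. Watanabe and Y. Oohama. Secret key agreement from correlated Gaussian sources by rate limited public communication. arXiv:1001.3705, 2010.

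H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

H. Yan et al. Counterfactual generation with identifiability guarantees. *NeurIPS*, 2023.
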